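\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\ep}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\sd}{\operatorname{sd}}
\begin{document}
\sloppy

\begin{center}
{\Large\bf Exact Minimax Estimation of the Linear Multiplier in\\[2pt] SDEs driven by General Gaussian Processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} We find the minimax error at a given confidence level, including its asymptotic constant, for pointwise estimation of the linear multiplier in a stochastic differential equation with small noise. The noise may be any continuous Gaussian process for which the laws of the solutions are not mutually singular, and this condition cannot be dropped. For noise with stationary increments, the rate is given by a spectral formula and is attained without knowledge of the noise.

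\section{Introduction}

Estimation of the function $\theta(\cdot)$ from one path of $dX_t=\theta(t)X_t\,dt+\ep\,dG_t$, as $\ep\to0$, is a basic problem of inference for dynamical systems with small noise. Kutoyants (1994) gives the theory for a Wiener process $G$. Risk bounds and limit laws for kernel estimators were obtained by Mishra and Prakasa Rao (2011) for fractional Brownian motion, and by Prakasa Rao (2019, 2024, 2026) for mixed fractional, bifractional and Hermite noise. These are upper bounds for particular noises. For a signal observed in additive noise, Wang (1996) found minimax rates in the fractional case, and Kobayashi et al.\ (2025) studied efficient parametric estimation in the general Gaussian case.

The closest work is Prakasa Rao (2022), which considers an arbitrary Gaussian process with H\"older paths. Theorems 3.2 and 5.1 there assert a mean absolute error $O(\ep)$ for the drift and for the multiplier (we refer to the arXiv version). These assertions do not hold in that generality. In equation (4.2) of that paper, the variance of $\int K\,dG$ is computed from the covariance of $G$ instead of its mixed derivative. The actual accuracy for a general Gaussian noise was therefore left undetermined.

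The purpose of this paper is to determine it. We assume only that the laws of the solutions are not mutually singular; no self-similarity, stationarity or Volterra representation is used. Our main result, Theorem 3.2, shows that the minimax error at every confidence level is asymptotically equal to a modulus computed from the covariance of $G$. Theorem 3.3 shows that the minimax mean absolute error lies asymptotically between $0.42$ and $1$ times such a modulus. For stationary increments, Theorem 5.1 gives the rate explicitly and shows that it is $\ep$ exactly when $G$ is mean square differentiable. Theorem 6.1 shows that the formula can fail for singular laws. We do not characterize the risk in that case.

The use of a modulus and of affine estimators for a Gaussian shift with a convex parameter set is due to Ibragimov and Khasminskii (1985), Donoho and Liu (1991) and Donoho (1994). See Juditsky and Nemirovski (2009) for the saddle point argument and Armstrong and Koles\'ar (2018) for exact one-sided bounds. Our model is not such a shift, since its mean is nonlinear in $\theta$ and its covariance depends on $\theta$. The two new steps are Lemma 2.2, by which non-singularity alone makes the information in the covariance locally negligible, and Lemma 4.1, which passes to a convex problem without loss in the constant.

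\section{Preliminaries}

Let $G$ be a centered Gaussian process on $[0,T]$ with continuous paths and $G_0=0$. We observe the solution of
\begin{equation}
dX_t=\theta(t)X_t\,dt+\ep\,dG_t,\qquad X_0=x_0>0,\quad 0\le t\le T,
\end{equation}
and denote its law on $C[0,T]$ by $P_\theta$. Write $\|\cdot\|$ for the supremum norm and put
\[
Vf(t)=\int_0^tf(s)\,ds,\qquad B_fg=V(fg).
\]
The operator $B_f^n$ has norm at most $(T\|f\|)^n/n!$, so $I-\lambda B_f$ is invertible for every complex $\lambda$. With $A_\theta=(I-B_\theta)^{-1}$ and $x^\theta=x_0e^{V\theta}$, we have
\begin{equation}\label{sol}
X=x^\theta+\ep A_\theta G,\qquad \|X-x^\theta\|\le\ep e^{T\|\theta\|}\|G\|.
\end{equation}

Let $\rho=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$, and fix $L,M>0$. We norm the H\"older space $C^\rho$ by
\[
\|f\|_\rho=\max\Big\{\frac{\|f\|}{M},\ \sup_{s\ne s'}\frac{|f^{(k)}(s)-f^{(k)}(s')|}{L|s-s'|^\gamma}\Big\}.
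\]
The parameter set is $\Theta=\Theta_\rho=\{\theta:\|\theta\|_\rho\le1\}$. On this set $x^\theta\ge x_*:=x_0e^{-MT}$. Hence $\bar X_t=\max(X_t,x_*)$ satisfies $|\bar X_t-x_t^\theta|\le|X_t-x_t^\theta|$.

We write $C$ for a positive constant and $\kappa(\eta)$ for a function tending to zero as $\eta\to0$. Both may change from line to line. They do not depend on $\ep$, $t$ or the multipliers, and $C$ depends on $\eta$ only when written $C_\eta$. The symbol $\asymp$ denotes two-sided bounds with such constants. Recall that $\|fg\|_\rho\le C\|f\|_\rho\|g\|_\rho$, that $\|Vf\|_\rho\le C\|f\|_{C^k}$, and that $\Theta$ is compact in $C^k$. In particular,
\begin{equation}\label{interp}
\|v\|_\rho\le2,\quad \|v\|\le\eta\quad\Longrightarrow\quad \|v\|_{C^k}+\|Vv\|_\rho\le\kappa(\eta).
\end{equation}

For a finite signed measure $\nu$ on $[0,T]$, let $\nu g=\int g\,d\nu$, and let $\sigma(\nu)=\sd(\nu G)$ be the standard deviation of $\nu G$. The Cameron--Martin space $\cH$ consists of the continuous functions $h$ for which
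\[
|h|_\cH=\sup\{\nu h:\sigma(\nu)\le1\}
\]
is finite. Let $U$ be its closed unit ball, $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm of operators on $\cH$, and $\Phi$ the standard normal distribution function. We use the following facts (cf.\ Bogachev (1998), Chapters 2, 3 and 6).

\begin{itemize}
\item[(G1)] All moments of $\|G\|$ are finite. The set $U$ is compact in $C[0,T]$, and $\sigma(\nu)=\max_{h\in U}\nu h$. For any orthonormal basis $(e_n)$ of $\cH$, almost surely $G=\sum\xi_ne_n$ uniformly, with independent standard normal $\xi_n$. Every Borel subspace which contains $G$ almost surely contains $\cH$.
\item[(G2)] For $h\in\cH$, the total variation distance between the laws of $G$ and $h+G$ is $2\Phi(|h|_\cH/2)-1$.
\item[(G3)] (Feldman--H\'ajek.) Let $S$ be a bounded invertible operator on $C[0,T]$. The laws of $G$ and $h+SG$ are equivalent or mutually singular. They are equivalent if and only if $h\in\cH$, $S\cH=\cH$ and $SS^*-I$ is Hilbert--Schmidt on $\cH$.
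\end{itemize}

Suppose that $D$ is bounded on $C[0,T]$, maps $\cH$ into itself and has $\|D\|_{HS}\le1/4$. Choose $(e_n)$ to be eigenvectors of $(I+D)(I+D)^*$, with eigenvalues $1+\lambda_n$. Then $\sum\lambda_n^2\le9\|D\|_{HS}^2$, and $(I+D)G$ has the law of $\sum(1+\lambda_n)^{1/2}\xi_ne_n$. The Kullback divergence between the two coefficient sequences is $\frac12\sum(\lambda_n-\log(1+\lambda_n))$. Pinsker's inequality gives
\begin{equation}\label{tv}
d_{TV}\big((I+D)G,\,G\big)\le C\|D\|_{HS}.
\end{equation}

Our condition on the noise is the following.

\NI(A) For some non-integer $\rho'\in(0,\rho]$, none of the laws $P_\theta$, $\theta\in\Theta_{\rho'}$, is singular with respect to $P_0$.

\medskip
For non-integer $\rho$, this says exactly that no two multipliers in the model can be distinguished without error. The next lemma shows that (A) does not depend on $\ep$, $L$ or $M$, and gives a way to check it.

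\NI{\bf Lemma 2.1:} {\it For $f\in C[0,T]$ and $\ep>0$, the following are equivalent.

(a) Neither $P_f$ nor $P_{-f}$ is singular with respect to $P_0$.

(b) $Vf\in\cH$, and $B_f$ restricts to a Hilbert--Schmidt operator on $\cH$.

(c) $Vf\in\cH$, and $V(fG)\in\cH$ almost surely.}

\NI{\bf Proof:} Write $B=B_f$. The bijection $g\mapsto\ep^{-1}((I\mp B)g-x_0)$ sends $P_{\pm f}$ to the law of $G$, and sends $P_0$ to the law of $\mp\ep^{-1}x_0Vf+(I\mp B)G$.

Assume (a). By (G3), $Vf\in\cH$ and $B\cH\subset\cH$, and $B$ is bounded on $\cH$ by the closed graph theorem. Moreover, both operators $BB^*\mp(B+B^*)$ are Hilbert--Schmidt. Hence so are $BB^*$ and $B+B^*$, and $B$ is compact. It has no nonzero complex eigenvalue, so its spectrum is $\{0\}$. By the theorem of Sakhnovich and Matsaev, a compact operator with spectrum $\{0\}$ and Hilbert--Schmidt real part is itself Hilbert--Schmidt (cf.\ Gohberg and Krein (1970), Chapter III). This proves (b). Conversely, under (b) the injective operators $I\mp B$ are invertible on $\cH$ by the Fredholm alternative, and (G3) gives (a).

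Under (b), the series $BG=\sum\xi_nBe_n$ converges in $\cH$ almost surely, which gives (c). Under (c), the subspace $\{g:Bg\in\cH\}$ contains $\cH$ by (G1). Choose measures $\nu_i$ such that the variables $\nu_iG$ form an orthonormal basis of the Gaussian space of $G$. Then $|h|^2_\cH=\sum_i(\nu_ih)^2$ on $\cH$. Thus $BG$ is a Gaussian vector in $\cH$, and Fernique's theorem gives
\[
\sum_n|Be_n|_\cH^2=\sum_{i,n}(\nu_iBe_n)^2=E|BG|^2_\cH<\infty .
\]
This proves (b). \hfill$\Box$

\NI{\bf Lemma 2.2:} {\it Suppose (A) holds. If $\theta,\vt\in\Theta$ and $\|\theta-\vt\|\le\eta$, then}
\[
\|B_{\theta-\vt}A_\theta\|_{HS}\le\kappa(\eta).
\]

\noindent{\bf Proof:} Since $\Theta_\rho$ is bounded in $C^{\rho'}$, we may assume that $\rho=\rho'$, so that $\gamma<1$. Put
\[
q(f)=\|B_f\|_{HS}=\Big(\sum_n|V(fe_n)|_\cH^2\Big)^{1/2}.
\]
This seminorm is lower semicontinuous under uniform convergence, and it is finite on $C^\rho$ by Lemma 2.1. Baire's theorem gives $q(f)\le C\|f\|_\rho$.

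We claim that $q(f_n)\to0$ whenever $\|f_n\|_\rho\le1$ and $\|f_n\|\to0$. Suppose instead that $q(f_n)>c>0$ along such a sequence. Extend $f_n$ to the line, keeping $f_n^{(k)}$ constant on each side of $[0,T]$, and mollify. This does not increase the H\"older constant, so by lower semicontinuity we may assume that each $f_n$ is smooth. Let
\[
w_n(r)=r^{-\gamma}\sup_{|s-s'|=r}|f_n^{(k)}(s)-f_n^{(k)}(s')|\le L,\qquad 0<r\le T.
\]
For fixed $n$, $w_n(r)\to0$ as $r\to0$, because $\gamma<1$. For fixed $r_0>0$, $\sup_{r\ge r_0}w_n(r)\to0$ as $n\to\infty$, by \eqref{interp}. We can therefore choose a subsequence inductively so that, after relabelling, $\|f_n\|\le2^{-n}$ and the sets $\{r:w_n(r)>2^{-n}\}$ are disjoint. Then $\sum_nw_n\le L+1$, and so $\|\sum_{n\le N}\pm f_n\|_\rho\le C$ for every $N$ and all signs. Averaging $q(\sum_{n\le N}\pm f_n)^2$ over the signs gives
\[
Nc^2\le\sum_{n\le N}q(f_n)^2\le C
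\]
for every $N$. This contradiction proves the claim.

It follows that $q(\theta-\vt)\le\kappa(\eta)$. In particular, $\theta\mapsto I-B_\theta$ maps the compact set $\Theta$ continuously into the invertible operators on $\cH$. The inverses $A_\theta$ are therefore uniformly bounded on $\cH$, and the lemma follows. \hfill$\Box$

\section{Estimation of the Multiplier and the Drift function}

Call an ordered pair $(\theta,\theta')\in\Theta^2$ {\it $\delta$-admissible} if
\[
\big|V\big((\theta-\theta')x^\theta\big)\big|_\cH\le2\delta .
\]
Define the moduli
\begin{align}
\Omega_t(\delta)&=\sup\{\tfrac12|\theta(t)-\theta'(t)|:(\theta,\theta')\text{ is $\delta$-admissible}\},\\
\omega_t(\delta)&=\sup\{f(t):f\in\Theta,\ |Vf|_\cH\le\delta\}.
\end{align}
The first gives the exact constant. The second is simpler and has the same order. In this section, estimators may depend on $\ep$ and on the covariance of $G$. We begin with an estimator whose error is asymptotically Gaussian.

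\NI{\bf Theorem 3.1:} {\it Suppose (A) holds, and let $z>0$. There are estimators $\hat\theta_t$, bounded by $M+1$, and Gaussian random variables $\zeta=\zeta_{\ep,t,\theta}$ such that $|E\zeta|+z\,\sd(\zeta)\le\Omega_t(z\ep)$ and}
\[
\lim_{\ep\to0}\ \sup_{\theta\in\Theta}\ \sup_{0\le t\le T}\frac{E_\theta|\hat\theta_t-\theta(t)-\zeta|}{\Omega_t(z\ep)}=0.
\]

We measure the error at a given confidence level as in Huber (1968). For $0<\alpha<1/2$, let $r_t(\ep,\alpha)$ be the infimum of the numbers $r>0$ for which some estimator $\theta^*$ satisfies
\begin{equation}\label{crit}
P_\theta(\theta^*>\theta(t)+r)\le\alpha,\qquad P_\theta(\theta^*<\theta(t)-r)\le\alpha\qquad\text{for all }\theta\in\Theta.
\end{equation}
This is the best half-length of a fixed-length confidence interval with error probability at most $\alpha$ on each side.

\NI{\bf Theorem 3.2:} {\it Suppose (A) holds. Let $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. Then}
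\[
\lim_{\ep\to0}\ \sup_{0\le t\le T}\Big|\frac{r_t(\ep,\alpha)}{\Omega_t(z\ep)}-1\Big|=0.
\]

Let $R_t(\ep)=\inf_{\theta^*}\sup_{\theta\in\Theta}E_\theta|\theta^*-\theta(t)|$. Let $R_t^J(\ep)$ be the corresponding minimax risk for the drift $J(t)=\theta(t)x_t^\theta$.

\NI{\bf Theorem 3.3:} {\it Suppose (A) holds, and let $z_0=\sqrt{2/\pi}$. For small $\ep$, uniformly in $t\in[0,T]$,
\[
0.42\;\Omega_t(z_0\ep)\le R_t(\ep)\le(1+o(1))\,\Omega_t(z_0\ep).
\]
Furthermore, $R_t(\ep)\asymp R_t^J(\ep)\asymp\Omega_t(\ep)\asymp\omega_t(\ep)$.}

\section{Proofs of Theorems 3.1--3.3}

We first record some properties of the moduli. Moving $\theta'$ along the segment towards $\theta$ shows that
\begin{equation}\label{mono}
\Omega_t(\delta)\le\Omega_t(a\delta)\le a\,\Omega_t(\delta),\qquad a\ge1.
\end{equation}
For a $\delta$-admissible pair, the function $g=(\theta-\theta')x^\theta$ satisfies $\|g\|_\rho\le C$ and $|Vg|_\cH\le2\delta$. Hence $\Omega_t(\delta)\le C\omega_t(\delta)$. Conversely, if $f\in\Theta$ and $|Vf|_\cH\le\delta$, then $(0,c_0f)$ is $\delta$-admissible, where $c_0=\min(1,2/x_0)$. Constant functions $f$ may be used here, since $V1\in\cH$ by Lemma 2.1. Thus
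\begin{equation}\label{comp}
\Omega_t(\delta)\asymp\omega_t(\delta)\ge\delta/C,\qquad 0<\delta\le1.
\end{equation}
Finally, $\|Vg\|\le C\delta$, and $g$ lies in a fixed compact subset of $C[0,T]$, on which $V$ is continuous and injective. Therefore
\begin{equation}\label{close}
\|\theta-\theta'\|\le\kappa(\delta)\quad\text{for every $\delta$-admissible pair.}
\end{equation}

\NI{\bf Lemma 4.1:} {\it Let $\vt\in\Theta$, $y=x^\vt$ and $u_\theta=(\theta-\vt)x^\theta/y$. For every $t\in[0,T]$, $\delta>0$ and small $\eta>0$, there are a number $a_0$ and a signed measure $\nu$ such that
\[
|a_0+\nu V(u_\theta y)-u_\theta(t)|+\delta\sigma(\nu)\le(1+\kappa(\eta))\,\Omega_t(\delta)
\]
for all $\theta\in\Theta$ with $\|\theta-\vt\|\le\eta$. The function $\kappa$ does not depend on $\delta$.}

\NI{\bf Proof:} With $v=\theta-\vt$ we have $u_\theta=ve^{Vv}$. By \eqref{interp}, $\|u_\theta-v\|_\rho\le\kappa(\eta)$. Hence all these functions $u_\theta$ belong to the compact convex set
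\[
\cF=\{u:\ \|\vt+u\|_\rho\le1+\kappa_0,\ \|u\|_{C^k}\le\kappa_0\}
\]
for a suitable $\kappa_0=\kappa_0(\eta)\to0$. We first show that
\begin{equation}\label{stab}
u,u'\in\cF,\quad |V((u-u')y)|_\cH\le2\delta\quad\Longrightarrow\quad \tfrac12|u(t)-u'(t)|\le(1+\kappa(\eta))\Omega_t(\delta).
\end{equation}

Put $p=\vt+u$, $p_1=\vt+u'$ and $g=u'-u$. For a number $a\ge1+\kappa_0$ to be chosen, define
\[
\theta_0=p/a\in\Theta,\qquad b=\min_s(x^{\theta_0}_s/y_s)\le1,\qquad m=by/x^{\theta_0}.
\]
Then $0<m\le1$ and $\|m\|_\rho\le C$, with $C$ independent of $a$. The function $p+mg=(1-m)p+mp_1$ is bounded by $M(1+\kappa_0)$. Its $k$-th derivative is
\[
p^{(k)}+mg^{(k)}+\sum_{j=1}^k\binom kj m^{(j)}g^{(k-j)}.
\]
The last sum has $\gamma$-H\"older constant at most $C\|g\|_{C^k}$. Writing $\Delta f=f(s)-f(s')$, we also have
\[
\Delta(p^{(k)}+mg^{(k)})=(1-m(s))\Delta p^{(k)}+m(s)\Delta p_1^{(k)}+g^{(k)}(s')\Delta m,
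\]
which is at most $(L(1+\kappa_0)+C\kappa_0)|s-s'|^\gamma$ in absolute value. So $\|p+mg\|_\rho\le1+C_1\kappa_0$, with $C_1\ge1$ independent of $a$.

Choose $a=1+C_1\kappa_0$. Then $\theta_1=(p+mg)/a$ belongs to $\Theta$, and
\[
(\theta_0-\theta_1)x^{\theta_0}=(b/a)(u-u')y.
\]
Hence $(\theta_0,\theta_1)$ is $\delta$-admissible, and $m(t)|u(t)-u'(t)|\le2a\,\Omega_t(\delta)$. Since $\|\theta_0-\vt\|\le\kappa(\eta)$, we have $m(t)\ge1-\kappa(\eta)$. This proves \eqref{stab}.

The set $\cF_0=(\cF-\cF)/2$ is compact, convex and symmetric. For fixed $\nu$, (G1) gives
\[
\min_{a_0}\max_{u\in\cF}|a_0+\nu V(uy)-u(t)|+\delta\sigma(\nu)
=\max_{f\in\cF_0,\,h\in U}\big\{f(t)-\nu\big(V(fy)-\delta h\big)\big\}.
\]
The expression in braces is continuous and affine both in $\nu$ and in $(f,h)$, and $\cF_0\times U$ is compact and convex. By the minimax theorem (Sion (1958)), the infimum over $\nu$ can be interchanged with the maximum. The infimum therefore equals
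\[
\max\{f(t):f\in\cF_0,\ V(fy)\in\delta U\}.
\]
By \eqref{stab}, this is at most $(1+\kappa(\eta))\Omega_t(\delta)$. It remains to choose $\nu$ within $\eta\,\Omega_t(\delta)$ of the infimum. \hfill$\Box$

\NI{\bf Proof of Theorem 3.1:} Fix a small $\eta>0$ and write $\Omega=\Omega_t(z\ep)$. Constants may depend on $z$. By \eqref{comp} and \eqref{close}, $\ep\le C\Omega$ and $\sup_t\Omega\to0$.

We first construct an estimator for multipliers near a given $\vt\in\Theta$. Take $a_0$ and $\nu$ from Lemma 4.1 with $\delta=z\ep$, and put
\[
\hat u=a_0+\nu(X-x_0-B_\vt X),\qquad \hat\theta^\vt=\vt(t)+\hat u\,y_t/\bar X_t.
\]
Suppose that $\|\theta-\vt\|\le\eta$, and let $u=u_\theta$ and $D=B_{\theta-\vt}A_\theta$. By \eqref{sol},
\[
X-x_0-B_\vt X=V(uy)+\ep G+\ep DG.
\]
Thus $\hat u-u(t)=\zeta^\vt+\ep\,\nu DG$, where $\zeta^\vt=a_0+\nu V(uy)-u(t)+\ep\,\nu G$ satisfies
\begin{equation}\label{zeta}
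|E\zeta^\vt|+z\,\sd(\zeta^\vt)\le(1+\kappa(\eta))\Omega.
\end{equation}
Since $\theta(t)=\vt(t)+u(t)y_t/x_t^\theta$, we get
\begin{align*}
\hat\theta^\vt-\theta(t)-\zeta^\vt
&=\ep\,\nu DG+(\hat u-u(t))\Big(\frac{y_t}{\bar X_t}-1\Big)+u(t)y_t\Big(\frac1{\bar X_t}-\frac1{x_t^\theta}\Big)\\
&=I_1+I_2+I_3.
\end{align*}
By (G1) and Lemma 2.2, $\sd(I_1)\le\ep\sigma(\nu)\|D\|_{HS}\le\kappa(\eta)\Omega$. By \eqref{sol},
\[
|I_2|\le C|\hat u-u(t)|(\eta+\ep\|G\|),\qquad |I_3|\le C\eta\ep\|G\|.
\]
The variable $\hat u-u(t)$ is Gaussian with $L^4$-norm at most $C\Omega$. It follows that
\begin{equation}\label{local}
\big(E_\theta|\hat\theta^\vt-\theta(t)-\zeta^\vt|^2\big)^{1/2}\le(\kappa(\eta)+C\ep)\Omega.
\end{equation}

We now combine finitely many of these estimators. The map $\theta\mapsto x^\theta$ is continuous and injective on the compact set $\Theta$. So there is $d=d(\eta)>0$ such that $\|x^\theta-x^\vt\|\le3d$ implies $\|\theta-\vt\|\le\eta$. Choose $\vt_1,\dots,\vt_N\in\Theta$ such that every $x^\theta$ is within $d/2$ of some $x^{\vt_j}$. For $g\in C[0,T]$, put
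\[
p_j(g)=(2d-\|g-x^{\vt_j}\|)_+,\qquad \pi_j(g)=\frac{p_j(g)}{\max(d,\sum_ip_i(g))}.
\]
These weights are Lipschitz in $g$ and do not depend on $\ep$ or $t$. Let $\hat\theta_t$ be the projection onto $[-M-1,M+1]$ of
\[
\check\theta=\sum_j\pi_j(X)\hat\theta^{\vt_j}.
\]

Fix $\theta$, and let all sums below run over the indices $j$ with $\|x^\theta-x^{\vt_j}\|\le3d$. The variable $\zeta=\sum\pi_j(x^\theta)\zeta^{\vt_j}$ is a nonrandom convex combination of jointly Gaussian variables. It is therefore Gaussian and satisfies \eqref{zeta}. On the event $F=\{\|X-x^\theta\|\le d/2\}$, the weights $\pi_j(X)$ add up to one and vanish outside this set of indices. Hence, on $F$,
\[
\check\theta-\theta(t)-\zeta=\sum\pi_j(x^\theta)\big(\hat\theta^{\vt_j}-\theta(t)-\zeta^{\vt_j}\big)
+\sum\big(\pi_j(X)-\pi_j(x^\theta)\big)\big(\hat\theta^{\vt_j}-\theta(t)\big).
\]
By \eqref{sol}, \eqref{zeta}, \eqref{local} and the Cauchy--Schwarz inequality, the right side has $L^1$-norm at most $(\kappa(\eta)+C_\eta\ep)\Omega$.

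The projection is $1$-Lipschitz and moves $\theta(t)+\zeta$ by at most $(|\zeta|-1)_+\le\zeta^2$. Outside $F$ we use $|\hat\theta_t-\theta(t)-\zeta|\le2M+1+|\zeta|$, together with $P_\theta(F^c)\le C_\eta\ep^4$ and the Cauchy--Schwarz inequality. Altogether,
\[
E_\theta|\hat\theta_t-\theta(t)-\zeta|\le(\kappa(\eta)+C_\eta\ep+C\Omega)\,\Omega.
\]
Divide $\zeta$ by the factor $1+\kappa(\eta)$ in \eqref{zeta}, which only changes $\kappa$ in the last bound. Letting $\eta=\eta(\ep)$ tend to zero sufficiently slowly proves the theorem. \hfill$\Box$

\NI{\bf Proof of Theorem 3.2:} Apply Theorem 3.1 with $z'>z$ in place of $z$. For either sign, $P(\pm\zeta>\Omega_t(z'\ep))\le\Phi(-z')<\alpha$. By Markov's inequality, for each $\tau>0$ and all small $\ep$, the estimator satisfies \eqref{crit} for every $t$ with $r=(1+\tau)\Omega_t(z'\ep)$. By \eqref{mono},
\[
r_t(\ep,\alpha)\le(1+\tau)(z'/z)\,\Omega_t(z\ep).
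\]

For the lower bound, fix $z''>0$ and a $z''\ep$-admissible pair $(\theta,\theta')$. The process $Y=\ep^{-1}(X-x_0-B_{\theta'}X)$ is a one-to-one function of $X$. Under $\theta'$ it equals $G$. Under $\theta$ it equals
\[
h+(I+B_{\theta-\theta'}A_\theta)G,\qquad h=\ep^{-1}V((\theta-\theta')x^\theta),\quad |h|_\cH\le2z''.
\]
By (G2), \eqref{tv}, \eqref{close} and Lemma 2.2,
\begin{equation}\label{aff}
\int\min(dP_\theta,dP_{\theta'})\ge2\Phi(-z'')-o(1),
\end{equation}
uniformly over such pairs.

Take $z''<z$, and suppose that \eqref{crit} holds with $2r<|\theta(t)-\theta'(t)|$. Every value of the estimator is either more than $r$ above the smaller of $\theta(t),\theta'(t)$, or more than $r$ below the larger. So the left side of \eqref{aff} is at most $2\alpha=2\Phi(-z)$, which is impossible for small $\ep$. Therefore
\[
r_t(\ep,\alpha)\ge\Omega_t(z''\ep)\ge(z''/z)\,\Omega_t(z\ep).
\]
Now let $z',z''\to z$ and $\tau\to0$. \hfill$\Box$

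\NI{\bf Proof of Theorem 3.3:} A Gaussian variable satisfies $E|\zeta|\le|E\zeta|+z_0\sd(\zeta)$, so Theorem 3.1 gives the upper bound for $R_t(\ep)$. For any estimator and any pair,
\[
E_\theta|\theta^*-\theta(t)|+E_{\theta'}|\theta^*-\theta'(t)|\ge|\theta(t)-\theta'(t)|\int\min(dP_\theta,dP_{\theta'}).
\]
The lower bound follows from \eqref{aff}, since $2\Phi(-z_0)=0.424\ldots$.

For the drift, we have
\[
|\hat\theta_tX_t-J(t)|\le x_t^\theta|\hat\theta_t-\theta(t)|+(M+1)|X_t-x_t^\theta|,
\]
so $R_t^J(\ep)\le C\Omega_t(\ep)$. For the admissible pairs $(0,c_0f)$ used in \eqref{comp}, the two values of $J(t)$ differ by at least $c_0x_*|f(t)|$. The same two-point inequality gives $R_t^J(\ep)\ge\omega_t(\ep)/C$. The relations \eqref{mono} and \eqref{comp} complete the proof. \hfill$\Box$

\section{Estimation of the Multiplier when the Noise is unknown}

We now construct an estimator which uses neither $\ep$ nor the covariance of $G$, and we compute the rate. The construction is in the spirit of Lepski (1990), with the roles of the bias and the stochastic error exchanged. Throughout, $t\in[t_1,t_2]\subset(0,T)$ and $\hat\phi(\lambda)=\int e^{i\lambda s}\phi(s)\,ds$.

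Choose a kernel $K$ such that $\hat K$ is real, smooth, even, equal to one near zero and supported in $[-1,1]$. Choose $\chi\in C_c^\infty(0,T)$ equal to one near $[t_1,t_2]$. For $j\ge0$, put
\[
K_j(s)=2^jK(2^j(s-t)),\qquad S_j=\int\chi K_j\,dX,\qquad N_j=\int\chi K_j\,dG,
\]
where the integrals are defined by parts. The kernel has integral one and all its higher moments vanish. By Taylor's formula,
\[
\Big|\int\chi K_jJ\,ds-J(t)\Big|\le b_j:=b\,2^{-j\rho}
\]
for all $\theta\in\Theta$, with a constant $b$ that does not involve the noise. By \eqref{sol},
\[
|S_j-J(t)|\le b_j+\Gamma_j,\qquad \Gamma_j=\ep\big(C\|G\|+\max_{i\le j}|N_i|\big).
\]
Let $Q_0=S_0$, and let $Q_{j+1}$ be the point of $[Q_j-b_j,Q_j+b_j]$ nearest to $S_{j+1}$. The limit $Q=\lim Q_j$ exists because $\sum b_j<\infty$. Define
\[
\tilde\theta_t=Q/\bar X_t.
\]

We claim that $|Q_j-J(t)|\le b_j+\Gamma_j$. This holds for $j=0$. If it holds for $j$, then $[Q_j-b_j,Q_j+b_j]$ contains a point within $\Gamma_j$ of $J(t)$. Since $Q_{j+1}$ lies between that point and $S_{j+1}$, the claim holds for $j+1$. As $|Q-Q_j|\le Cb_j$, we obtain, for every continuous Gaussian noise,
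\begin{equation}\label{oracle}
E_\theta|\tilde\theta_t-\theta(t)|\le C\inf_{j\ge0}\big\{2^{-j\rho}+\ep+\ep\,E\max_{i\le j}|N_i|\big\}.
\end{equation}

Suppose first that, for some $0<H<1$,
\begin{equation}\label{hold}
E(G_s-G_{s'})^2\le C|s-s'|^{2H}.
\end{equation}
From $N_i=-\int(\chi K_i)'(s)(G_s-G_t)\,ds$ we get $E|N_i|\le C2^{i(1-H)}$. The right side of \eqref{oracle} is then at most $C\ep^{\rho/(\rho+1-H)}$.

For a signed measure $\nu$, let $\phi_\nu(s)=\nu([s,T])$ on $[0,T]$ and $\phi_\nu=0$ elsewhere, so that $\nu Vf=\int\phi_\nu f\,ds$. Consider the following condition.

\NI(S) There is a symmetric measure $\mu$ on the line, with $\int(1+\lambda^2)^{-1}d\mu<\infty$, such that $\sigma(\nu)^2\asymp\int|\hat\phi_\nu|^2d\mu$ uniformly in $\nu$.

\medskip
By the spectral representation, (S) holds with equality for every continuous Gaussian process with stationary increments. In that case $\mu$ is the spectral measure of the generalized derivative of $G$, and it is finite exactly when $G$ is mean square differentiable. Put
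\[
m(\Lambda)=\mu([-\Lambda,\Lambda]),\qquad
\psi(\ep)=\inf_{\Lambda\ge1}\Big\{\Lambda^{-\rho}+\ep\sqrt{1+m(\Lambda)}\Big\}.
\]

Assume (S), and let $Z(\phi)$ be a centered Gaussian family, linear in the Schwartz function $\phi$, with variance $\int|\hat\phi|^2d\mu$. The covariance matrix of $(N_i)_{i\le j}$ is dominated by a constant multiple of that of $(Z(\chi K_i))_{i\le j}$. Anderson's inequality gives
\[
E\max_{i\le j}|N_i|\le C\,E\max_{i\le j}|Z(\chi K_i)|.
\]
The Fourier transform of $(1-\chi)K_i$ is bounded by $C2^{-i}/(1+|\lambda|)$, so $\sum_iE|Z((1-\chi)K_i)|\le C$. If $W$ is a Wiener process, the sequence $(Z(K_i))$ has the same law as
\[
\Big(-\int_0^1\hat K'(r)\,W_{m(2^ir)}\,dr\Big)_{i\ge0},
\]
because both have covariance $\int\hat K(2^{-i}\lambda)\hat K(2^{-l}\lambda)\,\mu(d\lambda)$. Doob's inequality now gives $E\max_{i\le j}|N_i|\le C\sqrt{1+m(2^j)}$. Hence the right side of \eqref{oracle} is at most $C\psi(\ep)$.

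For a lower bound, assume (A) as well. If $\Lambda\ge1$ and $m(\Lambda)>0$, let
\[
f(s)=\frac1{m(\Lambda)}\int_{[-\Lambda,\Lambda]}\cos(\lambda(s-t))\,\mu(d\lambda).
\]
Then $f(t)=1$ and $\|f\|_\rho\le C\Lambda^\rho$. By the Cauchy--Schwarz inequality,
\[
|\nu Vf|\le\frac1{m(\Lambda)}\int_{[-\Lambda,\Lambda]}|\hat\phi_\nu|\,d\mu\le C\,m(\Lambda)^{-1/2}\sigma(\nu),
\]
so $|Vf|_\cH\le Cm(\Lambda)^{-1/2}$. Rescaling $f$ and using \eqref{comp}, we get, for every $\Lambda\ge1$,
\[
C\omega_t(\ep)\ge\min\Big\{\Lambda^{-\rho},\ \ep\sqrt{1+m(\Lambda)}\Big\}.
\]
Take the smallest $\Lambda=2^j$, $j\ge0$, for which the second term is at least the first. For small $\ep$ we have $j\ge1$, and minimality gives $\psi(\ep)\le2(\Lambda/2)^{-\rho}\le C\omega_t(\ep)$.

Finally, $\psi(\ep)/\ep\to\sqrt{1+\mu(\mathbb R)}$ as $\ep\to0$, whether this limit is finite or not. Together with Theorem 3.3, these bounds prove the following result.

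\NI{\bf Theorem 5.1:} {\it The following statements hold for small $\ep$, uniformly in $t\in[t_1,t_2]$.

(a) Under \eqref{hold}, $\sup_{\theta\in\Theta}E_\theta|\tilde\theta_t-\theta(t)|\le C\ep^{\rho/(\rho+1-H)}$.

(b) Under (S), $\sup_{\theta\in\Theta}E_\theta|\tilde\theta_t-\theta(t)|\le C\psi(\ep)$.

(c) Under (S) and (A), $R_t(\ep)\asymp R_t^J(\ep)\asymp\psi(\ep)$. Thus the single estimator $\tilde\theta_t$ has the minimax rate for all these noises. The rate $\ep$ is attainable if and only if $\mu$ is finite.}

\section{Remarks on the Condition (A)}

Suppose that
\begin{equation}\label{suff}
\sigma(\nu)^2\ge\int|\hat\phi_\nu(\lambda)|^2p(\lambda)\,d\lambda\quad\text{for all }\nu,
\end{equation}
where $p>0$ almost everywhere, $1/p$ is locally integrable, and $1/p(\lambda)=O(|\lambda|^{2a})$ at infinity for some $a\ge0$. Then (A) holds if $a=0$. It also holds if $\rho>a$ and the paths of $G$ belong to $C^b$ for some $b>a$.

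To see this, take a non-integer $\rho'\in(a,\rho]$ and $f\in C^{\rho'}$. Each of $g=f$ and $g=fG$ has a compactly supported extension with $\int|\hat g|^2p^{-1}d\lambda<\infty$. Parseval's identity and the Cauchy--Schwarz inequality bound $|\nu Vg|$ by a multiple of $\sigma(\nu)$. So $Vg\in\cH$, and Lemma 2.1 applies. This gives the following examples.

\NI(i) Let $G$ be a Wiener process plus any independent continuous centered Gaussian process starting at zero. Then \eqref{suff} holds with constant $p$, so (A) holds for every $\rho>0$.

\NI(ii) For stationary increments with $\mu(d\lambda)=(1+|\lambda|)^{-1}d\lambda$, the paths are H\"older of every order below one. For $\rho>1/2$, (A) holds and the minimax rate is $\ep\sqrt{\log(1/\ep)}$. For the integral of a stationary Ornstein--Uhlenbeck process and $\rho>1$, (A) holds and the minimax rate is $\ep$.

\NI(iii) Fractional Brownian motion $W^H$, $0<H<1$, has $\mu(d\lambda)=c_H|\lambda|^{1-2H}d\lambda$. Every process satisfying (S) with this measure has H\"older paths of all orders below $H$, and so satisfies (A) for $\rho>H-\frac12$. Its minimax rate is $\ep^{\rho/(\rho+1-H)}$, and no estimator attains the rate $\ep$ stated in Prakasa Rao (2022).

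This covers sub-fractional Brownian motion $(W^H_s+W^H_{-s})/\sqrt2$, for which $\sigma(\nu)^2=2\int(\operatorname{Im}\hat\phi_\nu)^2d\mu$. Indeed, $\operatorname{Re}\hat\phi_\nu$ is, up to sign, the Hilbert transform of $\operatorname{Im}\hat\phi_\nu$. That transform is bounded on $L^2(|\lambda|^\beta d\lambda)$ for $|\beta|<1$ (cf.\ Hunt et al.\ (1973)), so (S) holds.

\medskip
We finish by showing that H\"older continuity of the paths cannot replace (A). Let $\frac12<H<1$ and $0<a<H-\frac12<\rho$. Let $\xi$ be standard normal and independent of $W^H$, and put
\begin{equation}\label{ex}
G=W^H+\xi w,\qquad w(s)=\sum_{l\ge1}2^{-al}\sin(2^ls).
\end{equation}
The paths of $G$ are H\"older of order $a$. Adding an independent process increases $\sigma(\nu)$, and hence increases $\Omega_t$. By (iii), $\Omega_t(\ep)\ge\ep^{\rho/(\rho+1-H)}/C$ on $[t_1,t_2]$.

Fix $b$ with $a<b<\min(\rho,H)$, and put $v_n(s)=2^{an}\sin(2^ns)$. If $g\in C^b$ has compact support in $(0,T)$, then $\hat g(\lambda)=O(|\lambda|^{-b})$. For $l\ne n$ we have $|2^n\pm2^l|\ge2^{\max(l,n)-1}$. Expanding the products of sines gives
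\[
\int gv_n\,ds=O(2^{(a-b)n}),\qquad \int gwv_n\,ds=\frac12\int g\,ds+O(2^{(a-b)n}).
\]
Let $\phi\in C_c^\infty(0,T)$ be a probability density. The $l$-th term in the expansion of $\int\phi v_n\,dw$ is $O(2^{an+(1-a)l-3\max(l,n)})$, so this integral tends to zero. The variance of $\int\phi v_n\,dW^H$ is $O(2^{(2a+1-2H)n})$, which is summable, so this integral tends to zero almost surely. Moreover, $\theta\in C^b$, and $X-\ep\xi w\in C^b$ almost surely. Therefore, almost surely,
\[
\int\phi v_n\,dX\to\frac{\ep\xi}2\int\phi\,\theta\,ds,\qquad \int\phi v_nX\,ds\to\frac{\ep\xi}2\ne0.
\]
The ratio recovers $\int\phi\,\theta\,ds$. A sequence of densities $\phi$ concentrating at $t$ then recovers $\theta(t)$. We have proved the following result.

\NI{\bf Theorem 6.1:} {\it For the noise \eqref{ex}, $r_t(\ep,\alpha)=R_t(\ep)=0$ for every $\ep>0$, although $\Omega_t(\ep)/\ep\to\infty$ as $\ep\to0$ for $0<t<T$. Hence Theorems 3.2 and 3.3 fail without the condition (A).}

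\bigskip
\NI{\bf References:}
\begin{description}
\item Armstrong, T.B. and Koles\'ar, M. (2018) Optimal inference in a class of regression models, {\it Econometrica}, {\bf 86}, 655--683.
\item Bogachev, V.I. (1998) {\it Gaussian Measures}, American Mathematical Society, Providence.
\item Donoho, D.L. (1994) Statistical estimation and optimal recovery, {\it Ann. Statist.}, {\bf 22}, 238--270.
\item Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, III, {\it Ann. Statist.}, {\bf 19}, 668--701.
\item Gohberg, I.C. and Krein, M.G. (1970) {\it Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, Providence.
\item Huber, P.J. (1968) Robust confidence limits, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 10}, 269--278.
\item Hunt, R., Muckenhoupt, B. and Wheeden, R. (1973) Weighted norm inequalities for the conjugate function and Hilbert transform, {\it Trans. Amer. Math. Soc.}, {\bf 176}, 227--251.
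\item Ibragimov, I.A. and Khasminskii, R.Z. (1985) On nonparametric estimation of the value of a linear functional in Gaussian white noise, {\it Theory Probab. Appl.}, {\bf 29}, 18--32.
\item Juditsky, A. and Nemirovski, A. (2009) Nonparametric estimation by convex programming, {\it Ann. Statist.}, {\bf 37}, 2278--2300.
\item Kobayashi, M., Nishiwaki, Y., Shimizu, Y. and Takaoka, N. (2025) Maximum likelihood estimation of mean functions for Gaussian processes under small noise asymptotics, arXiv:2507.05628.
\item Kutoyants, Yu. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise, {\it Theory Probab. Appl.}, {\bf 35}, 454--466.
\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of linear multiplier for fractional diffusion processes, {\it Stoch. Anal. Appl.}, {\bf 29}, 706--712.
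\item Prakasa Rao, B.L.S. (2019) Nonparametric estimation of linear multiplier for processes driven by mixed fractional Brownian motion, arXiv:1902.08375.
\item Prakasa Rao, B.L.S. (2022) Nonparametric estimation of linear multiplier in SDEs driven by general Gaussian processes, arXiv:2209.02144. Journal version: {\it J. Nonparametr. Stat.}, {\bf 36} (2024), 981--993.
\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier for processes driven by a bifractional Brownian motion, arXiv:2406.07889.
\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.
\item Sion, M. (1958) On general minimax theorems, {\it Pacific J. Math.}, {\bf 8}, 171--176.
\item Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data, {\it Ann. Statist.}, {\bf 24}, 466--484.
\end{description}
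\end{document}
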